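# On Periodic Safe Inputs for Continuous-time Monotone Compartmental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controlled invariants of monotone systems can be built from feasible points, whose trajectories fall below one of their own earlier states. We ask for which networks of tanks such a point must exist, when the disturbance set is unchanged and the state constraint may be enlarged by an arbitrarily small amount. We consider continuously differentiable monotone compartmental networks with a given graph, compact input sets, convex velocity sets, interval disturbances and compact lower-closed constraints. Let the graph have $n$ nodes, $k$ traps and $\tau$ nodes outside the traps. We prove that safety implies the existence of such a feasible point for every network on the graph if and only if $n\le3$ or $\tau k\le1$. In that case, an eventually periodic input keeps any given state of the maximal robust controlled invariant within the enlarged constraint. Every other graph carries a smooth, control-affine counterexample. When $\tau\ge3$, there is a network with bounded trajectories that every eventually periodic input drives to overflow.

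## 1. Introduction

A controlled invariant certifies that a system can respect a constraint for all time. For monotone systems with lower-closed constraints, one finite trajectory can supply this certificate. If the worst-case trajectory falls below one of its earlier states, the input used in between can be repeated forever. Wafo Wembe and Saoud (2024) call the initial state of such a trajectory *feasible*. They base an algorithm for continuous-time systems on this notion and apply it to coupled tanks.

This raises a converse question. Suppose a network of tanks can be operated safely. Can it be operated periodically, and hence certified by a feasible point, if the tanks are made slightly larger? The question is delicate when a group of tanks neither gains nor loses fluid on average. An error in one period is then repeated in every period, and extra capacity does not absorb it.

We determine exactly which graphs force a positive answer, for the class of networks specified in Section 3. Call a strongly connected component with no outgoing edge a *trap*, and call the nodes outside the traps *transient*. With four or more tanks, the answer is positive in just two situations: there is no transient node, or there is exactly one transient node and one trap. These positive results hold in every dimension and need neither controllability nor strict contraction.

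**Related work:** Sadraddini and Belta (2016) introduced self-dominating input sequences in discrete time, and Saoud and Arcak (2024) developed them into feasibility tests. Galarza-Jimenez et al. (2026) give further trajectory-based certificates. The closest converse is Theorem 3 of Sadraddini and Belta (2016), which produces a certificate after the disturbance bound has been strictly *reduced*. It therefore gives no certificate at the largest sustainable inflow. Our results keep the disturbance set fixed.

Bochi and Morris (2026) prove a Poincaré–Bendixson theorem for switched systems. They deduce that periodic switching decides stability of three-dimensional switched linear systems, and they recall Morris's counterexample in dimension four. Our case $n\le3$ is a short deduction from their theorem and the projection argument of Hirsch (1982). The contribution of this paper is the classification for $n\ge4$, where the graph decides the answer.

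Traps and $\ell_1$-nonexpansiveness are classical in compartmental theory (Jacquez and Simon, 1993; Como, 2017). Earlier work studies the response to a *given* periodic or almost periodic input (Lovisari et al., 2014; Shen and Zhao, 2005), and Lemma 3 adapts a mass-gap argument of the kind used for cooperative systems with a first integral. Closing trajectories by controllability is treated by Colonius and Kliemann (2000). Our counterexamples borrow Smale's (1976) embedding of dynamics in an unordered hyperplane, Mañé's (1992) penalisation of deviations from a prescribed motion, and Denjoy's (1932) circle map. Sturmian sequences were used to exclude periodic optima by Bousch and Mairesse (2002).

Section 2 fixes the setting and Section 3 introduces networks and feasibility. Section 4 states the results, and Section 5 applies them to four tanks. All proofs are in the appendices.

## 2. Preliminaries

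### 2.1 Notation

Vectors are ordered componentwise, and $x\ll y$ means $x_i<y_i$ for all $i$. We write $\mathbf 1$ for the vector of ones, $\|y\|=\sum_i|y_i|$, and $s^+=\max(s,0)$. The *mass* of $y$ is $\sigma(y)=\sum_i y_i$. The subvector of $y$ indexed by $S$ is $y_S$.

### 2.2 Partial orders

For $Y\subseteq\mathbb R^n_{\ge0}$, let $\downarrow Y$ be the set of nonnegative vectors lying below a point of $Y$. The set $Y$ is *lower-closed* if $\downarrow Y=Y$. For compact $Y$, put
$$Y_\varepsilon=\{x\in\mathbb R^n_{\ge0}:\ \|x-y\|\le\varepsilon\text{ for some }y\in Y\}.$$
If $Y$ is lower-closed, so is $Y_\varepsilon$. Throughout, $X$ denotes a compact lower-closed constraint set.

### 2.3 Continuous-time control systems

We consider
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n_{\ge0},\quad u\in U,\quad d\in D=[d_{\min},d_{\max}], \tag{1}$$
with measurable inputs $\mathbf u$ and disturbances $\mathbf d$. Solutions are denoted by $\Phi(t,x_0,\mathbf u,\mathbf d)$, and $\Phi(t,x_0,\mathbf u,D)$ is the set of their values over all disturbances.

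**Assumption 1.** The set $U$ is a compact subset of a Euclidean space. The maps $f$ and $\partial f/\partial x$ are continuous, $f$ is nondecreasing in $d$, and $f_i\ge0$ whenever $x_i=0$. Each set $f(x,U,d_{\max})$ is convex.

The convexity condition holds for control-affine systems with convex $U$.

## 3. Compartmental networks and preliminaries on invariance

### 3.1 Compartmental networks

Let $G$ be a directed graph on $\{1,\dots,n\}$ without self-loops.

**Definition 1.** A system (1) satisfying Assumption 1 is a *network on $G$* if the following hold at every $(x,u,d)$.

- For $i\ne j$, $\partial f_i/\partial x_j>0$ if $j\to i$ is an edge, and $\partial f_i/\partial x_j=0$ otherwise.
- For every $j$, $\sum_i\partial f_i/\partial x_j\le0$.

Thus raising a level increases the flow along its outgoing edges and does not increase the net supply to the network. Leaks are allowed at any node, but are not required.

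Solutions exist for all $t\ge0$, since $\sigma(f(x,u,d))\le\sigma(f(0,u,d))$. By the Kamke conditions, they are monotone in the initial state and in the disturbance (Angeli and Sontag, 2003). If $f$ is also nondecreasing in $u$, the network is *control-state monotone* (CSM).

**Definition 2.** A *trap* is a strongly connected component of $G$ that no edge leaves. The number of traps is $k\ge1$. The set of nodes in no trap is $\mathcal T$, and $\tau=|\mathcal T|$.

### 3.2 Preliminaries on invariance

The maximal open-loop robust controlled invariant is
$$K(X)=\{x_0:\ \exists\mathbf u\ \ \forall t\ge0,\ \ \Phi(t,x_0,\mathbf u,D)\subseteq X\}.$$
It is lower-closed. An input as in this formula is said to *keep $x_0$ in $X$*.

**Definition 3** (Wafo Wembe and Saoud, 2024). A point $x_0$ is *feasible for $X$* if there are $\mathbf u$ and $T>0$ such that $\Phi(t,x_0,\mathbf u,D)\subseteq X$ for $0\le t<T$ and
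$$\Phi(T,x_0,\mathbf u,D)\subseteq\ \downarrow\bigcup_{0\le t<T}\Phi(t,x_0,\mathbf u,D).$$

By monotonicity, only the disturbance $d_{\max}$ matters in these definitions. From now on, *trajectory* means a solution with $\mathbf d\equiv d_{\max}$. A *descending arc* is a trajectory on an interval $[s,s']$, with $s<s'$, such that $x(s')\le x(s)$.

**Lemma 1.** For a network and a constraint $X$, the following are equivalent:

- (i) some point is feasible for $X$;
- (ii) $X$ contains a descending arc;
- (iii) some eventually periodic input keeps some state in $X$.

## 4. Necessity of feasible points

### 4.1 Classification of graphs

**Theorem 1.** For a graph $G$, the following are equivalent.

- (i) $n\le3$ or $\tau k\le1$.
- (ii) For every network on $G$, every $X$, every $x_0\in K(X)$ and every $\varepsilon>0$, some eventually periodic input keeps $x_0$ in $X_\varepsilon$.
- (iii) For every network on $G$, every $X$ with $K(X)\neq\emptyset$ and every $\varepsilon>0$, some point is feasible for $X_\varepsilon$.

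The two directions rest on the next two propositions.

### 4.2 Closing a bounded trajectory

**Proposition 2.** Consider a network on a graph with $n\le3$ or $\tau k\le1$. Let $\Omega$ be the $\omega$-limit set of a bounded trajectory, and let $\varepsilon>0$. Then $\Omega_\varepsilon$ contains a descending arc. If $\tau=0$, its initial point $q$ can be chosen so that $q\gg a$ for some $a\in\Omega$.

The proof raises the levels in each trap slightly. Either the added mass disappears, or there is a tube in which the net inflow to the trap does not depend on its own levels. In the second case, the mass balance over a period must be arranged exactly. When $\tau=0$, small changes in the timing of the input balance all traps at once. When $\tau=k=1$, recurrence provides a loop that closes the transient level exactly and does not add mass to the trap.

### 4.3 Safe networks without feasible points

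**Proposition 3.** Let $n\ge4$. In each case below there are a smooth, control-affine, disturbance-free CSM network on $G$ and a constraint $X$, with $K(X)\ne\emptyset$, having the stated property.

- (i) If $\tau k\ge2$: for some $\delta>0$, no point is feasible for $X_\delta$.
- (ii) If $\tau\ge3$: every trajectory under every eventually periodic input is unbounded.
- (iii) For arbitrary $G$: no point is feasible for $X$ itself.

Item (i) has two separate causes. Two transient levels can be forced to follow a planar curve, while a third variable prevents shortcuts at its crossings. With one transient level and two traps, each cycle can be forced to move one of two incommensurable amounts between the traps. Item (iii) shows that the enlargement in Theorem 1 cannot be dropped for any graph with $n\ge4$.

### 4.4 Consequences for the computation of invariants

**Corollary 4.** Consider a network on a graph with $n\le3$ or $\tau k\le1$, and a constraint $X$.

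- (i) For all but countably many $c>0$, every interior point of $K(X_c)$ is kept in $X_c$ itself by an eventually periodic input.
- (ii) If $\tau=0$, then for every $\varepsilon>0$ each $x_0\in K(X)$ can be steered within $X$, in finite time and for all disturbances, below a point that is feasible for $X_\varepsilon$.

Sadraddini and Belta (2016, Remark 2) ask whether finite certificates can approximate the maximal invariant. Item (ii) gives a continuous-time answer for $\tau=0$, provided a certificate may include an initial steering phase and the constraint is slightly enlarged.

**Remark 1.** Item (ii) does not extend to $\tau=k=1$. For $\dot x_1=-x_1$, $\dot x_2=x_1$, every feasible point has $x_1=0$. No state with $x_1>0$ ever falls below such a point.

**Remark 2.** The strict inequality in Definition 1 is needed. If edges may be closed completely, networks on subgraphs become admissible. For $n\ge4$, a subgraph with a single edge has $\tau k=n-1$, and Proposition 3(i) applies.

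## 5. Application to networks of four tanks

The table shows how the direction of the pipes changes the answer. "Yes" refers to all networks on the graph, and "no" means that a counterexample exists.

| Graph | $\tau$ | $k$ | Feasible point for every $X_\varepsilon$ when $K(X)\neq\emptyset$? |
|---|---|---|---|
| $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ | 0 | 1 | yes |
| $1\leftrightarrow2,\quad 3\leftrightarrow4$ | 0 | 2 | yes |
| $1\to2\leftrightarrow3\leftrightarrow4$ | 1 | 1 | yes |
| $2\leftarrow1\to3\leftrightarrow4$ | 1 | 2 | no |
| $1\to2\to3\leftrightarrow4$ | 2 | 1 | no |
| $1\to2\to3\to4$ | 3 | 1 | no, even with arbitrarily large tanks |

The two-tank cascade of Wafo Wembe and Saoud (2024) therefore has a favourable graph, whereas the cascade of four tanks does not.

## 6. Conclusion

For the networks of Definition 1, feasible points are necessary for safety, up to an arbitrarily small enlargement of the constraint, exactly on the graphs with $n\le3$ or $\tau k\le1$. The counterexamples are specially constructed, and we make no claim that they are typical. The positive proofs use recurrence and give no bound on the period. Finding such bounds, and treating nonconvex velocity sets, are natural next steps.

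## Appendix A. Auxiliary results

We fix $d=d_{\max}$ and omit it from the notation.

### A.1 Relaxed inputs and comparison estimates

A *relaxed input* $\mu$ is a measurable map from $\mathbb R$ to the probability measures on $U$, and $f(x,\mu(t))$ denotes the average of $f(x,\cdot)$. We use two standard facts.

- Relaxed inputs form a compact metrizable space in the weak topology, on which time shifts act continuously. If $\mu_l\to\mu$, then a locally uniform limit of solutions for $\mu_l$ is a solution for $\mu$ (Warga, 1972).
- Since $f(x,U)$ is convex, every solution for a relaxed input is a trajectory for an ordinary input (Filippov, 1962).

The equations of the transient nodes involve only $x_{\mathcal T}$. Those of a trap $S$ involve only $x_{\mathcal T}$ and $x_S$. Once $x_{\mathcal T}(\cdot)$ and $\mu$ are fixed, each trap therefore obeys its own *trap equation*
$$\dot y=f_S(x_{\mathcal T}(t),y,\mu(t)).$$
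No edge leaves $S$, so the net inflow $\sigma(f_S)$ is nonincreasing in $y$.

**Lemma 2.**

- (i) If $\dot x=f(x,\mu)$ and $\dot y=f(y,\mu)+\varrho(t)$ in $\mathbb R^n_{\ge0}$, then for $t\ge s$,
$$\|y(t)-x(t)\|\le\|y(s)-x(s)\|+\int_s^t\|\varrho\|.$$
If $\varrho=0$, order is preserved. The same statements hold for a trap equation.
- (ii) For each box $Q=[0,R]^n$ there is $\kappa\in(0,1)$ with the following property. Let $e$ be the difference of two solutions of the same trap equation, with all levels in $[0,R]$. Then
$$e(t)\ge0\ \Longrightarrow\ e(t+1)\ge\kappa\|e(t)\|\mathbf 1, \tag{2}$$
$$\sigma(e(t))=0\ \Longrightarrow\ \|e(t+1)\|\le(1-\kappa)\|e(t)\|. \tag{3}$$

*Proof.* The difference solves $\dot e=A(t)e+\varrho$, where $A(t)$ is an average of Jacobians. This matrix has nonnegative off-diagonal entries and nonpositive column sums. Its transition matrices are thus nonnegative with column sums at most one, which proves (i).

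For a trap, compactness gives $A(t)\ge-c_1I+c_2N$ entrywise, where $c_2>0$ and $N$ is the adjacency matrix of the trap. The transition matrix $\Psi$ over unit time is at least $e^{-c_1}\exp(c_2N)$. By strong connectivity, all its entries exceed some $\kappa>0$. This gives (2). If $\sigma(e)=0$, then $\Psi e=(\Psi-\kappa\mathbf 1\mathbf 1^\top)e$. The last matrix is nonnegative with column sums at most $1-\kappa$, which gives (3). ∎

### A.2 Dissipative and neutral traps

Let $\Omega$ be the $\omega$-limit set of a bounded trajectory, and let $\varepsilon>0$. Fix a box $Q\supseteq\Omega_{4\varepsilon}$, the corresponding $\kappa$, and a bound $M$ for $\|f\|$ on $Q\times U$.

**Lemma 3.** There are a relaxed input $\mu$, two solutions $\bar x,p$ for $\mu$ defined on $\mathbb R$, times $t_l\to\infty$ and $r\in(0,\varepsilon/n]$ such that
$$\bar x(\mathbb R)\subseteq\Omega,\qquad p_{\mathcal T}=\bar x_{\mathcal T},\qquad\|p(t)-\bar x(t)\|\le\varepsilon,$$
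and $p(\cdot+t_l)\to p$ locally uniformly. Moreover, writing $m_S=\sigma(p_S)$, each trap $S$ is of one of two types.

- *Dissipative:* $p_S=\bar x_S$, and for every $s$ the solution of the trap equation with $y(s)=p_S(s)+\frac\varepsilon n\mathbf 1$ satisfies $y(t)-p_S(t)\to0$ as $t\to\infty$.
- *Neutral:* $p_S\ge\bar x_S+r\mathbf 1$, and for almost every $t$,
$$\sigma\big(f_S(p_{\mathcal T}(t),y,\mu(t))\big)=\dot m_S(t)\quad\text{whenever }\|y-p_S(t)\|\le r. \tag{4}$$

*Proof.* Consider the pairs consisting of a relaxed input and a corresponding solution $\mathbb R\to\Omega$. They form a compact shift-invariant set. It is nonempty, because it contains the limits of shifts of the given trajectory and its input. Birkhoff's recurrence theorem gives a pair $(\bar x,\mu)$ whose shifts by some $t_l\to\infty$ converge to $(\bar x,\mu)$.

Fix a trap $S$. Call a solution $y$ of its equation *parallel* if it is defined on $\mathbb R$, stays in the box, and $\sigma(y)-\sigma(\bar x_S)$ is constant. Iterating (3) from the distant past shows that this constant determines $y$. Every subsequential limit of $y(\cdot+t_l)$ is parallel with the same constant. Hence every parallel solution satisfies $y(\cdot+t_l)\to y$.

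If the dissipative condition holds for $\bar x_S$, set $p_S=\bar x_S$. Otherwise, some raised solution $y\ge\bar x_S$ has $\|y-\bar x_S\|$ decreasing to a limit $\nu\in(0,\varepsilon|S|/n]$. A subsequential limit of $y(\cdot+t_l)$ is a parallel solution $\bar y\ge\bar x_S$ with $\|\bar y-\bar x_S\|\equiv\nu$.

Now start a solution at time zero from the midpoint of $\bar x_S(0)$ and $\bar y(0)$. It stays between $\bar x_S$ and $\bar y$. Its distances to them are nonincreasing and sum to $\nu$, so both equal $\nu/2$. A subsequential limit of its shifts by $t_l$ is a parallel solution $p_S$ with the same properties. By (2),
$$\bar x_S+\tfrac{\kappa\nu}2\mathbf 1\le p_S\le\bar y-\tfrac{\kappa\nu}2\mathbf 1.$$
The net inflows at $\bar x_S(t)$ and $\bar y(t)$ agree almost everywhere, since the difference of the masses is constant. The net inflow is nonincreasing, so it is constant on the order interval between these two points. This proves (4) for any $r\le\kappa\nu/2$.

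Do this for each trap, set $p_{\mathcal T}=\bar x_{\mathcal T}$, and take $r$ small enough for all of them. ∎

We shall alter the timing of the input. If $\theta$ is measurable and $|\theta|\le\frac12$, a solution of
$$\dot y=(1+\theta(t))f(y,\mu(t)) \tag{5}$$
becomes a trajectory in the new time $\int(1+\theta)\,dt$.

**Lemma 4.** There is $\eta>0$ with the following property. Let $S$ be neutral and let $s'\ge s+1$. Let $|\theta|\le\frac12$, with $\theta=0$ if $\tau>0$. Suppose that
$$\|p_S(s')-p_S(s)\|\le\eta,\qquad\int_s^{s'}|\theta|\le\eta,\qquad\int_s^{s'}(1+\theta)\,\dot m_S\le0.$$
Then the $S$-component of (5), with $y_{\mathcal T}=p_{\mathcal T}$, has a solution on $[s,s']$ satisfying $\|y_S-p_S\|\le r$ and $y_S(s')\le y_S(s)$.

*Proof.* Take $\eta=\kappa r/(4M+4)$ and set
$$Z=\{q:\ \sigma(q)=m_S(s),\ \|q-p_S(s)\|\le r/2\}.$$
This is a compact convex set of nonnegative vectors. For $q\in Z$, let $y_S$ be the solution with $y_S(s)=q$, and let $y^0$ be the corresponding solution with $\theta=0$.

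By Lemma 2(i), $\|y^0-p_S\|\le r/2$, and $\|y_S-y^0\|\le M\eta$ as long as $y_S$ stays in the box. Hence $\|y_S-p_S\|\le r$ on all of $[s,s']$. By (4), the mass lost over this interval is
$$\Delta=-\int_s^{s'}(1+\theta)\dot m_S\in[0,(M+1)\eta].$$
By (3) and Lemma 2(i),
$$\|y_S(s')-p_S(s)\|\le(1-\kappa)r/2+(M+1)\eta.$$
Therefore the continuous map $q\mapsto y_S(s')+\Delta\mathbf 1/|S|$ sends $Z$ into itself. At a fixed point, given by Brouwer's theorem, $y_S(s')\le q$. ∎

### A.3 A network that follows a prescribed curve

Put $\lambda_j=1$ for $j\in\mathcal T$ and $\lambda_j=0$ otherwise. Define $A$ by $A_{ij}=1$ for edges $j\to i$, zero for the other off-diagonal entries, and column sums $-\lambda_j$.

Consider the Markov chain that jumps along each edge at rate one and is killed at node $j$ at rate $\lambda_j$. Let $w^S_j$ be its probability of reaching the trap $S$ from $j$. Conditioning on the first jump gives $(w^S)^\top A=0$. Every node has a path to a trap, so $w=\sum_Sw^S$ satisfies
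$$0\ll w\le\mathbf 1,\qquad w^\top A=0.$$

The construction has two ingredients, to be chosen later:

- a linear map $\ell:\mathbb R^n\to\mathbb R^3$ whose three rows, together with $w$, are linearly independent;
- a bounded $C^1$ curve $\xi:\mathbb R\to\mathbb R^3$ with bounded derivative.

Choose a linear map $E:\mathbb R^3\to w^\perp$ with $\ell E=I$. Choose $x^\circ$ so large that $\gamma=x^\circ+E\xi\ge\mathbf 1$. Let
$$\hat J=\operatorname{cl}\{(\xi(t),\dot\xi(t))\}_{t\in\mathbb R},\qquad J=\operatorname{cl}\{(\gamma(t),\dot\gamma(t))\}_{t\in\mathbb R},\qquad X=\ \downarrow\operatorname{cl}\gamma(\mathbb R).$$
Fix $\delta\in(0,\frac12)$ and a smooth nondecreasing function $\phi$ that vanishes exactly on $(-\infty,0]$. For $(a,b)\in J$ define
$$F(x,a,b)=b+A(x-a)+P(x,a),$$
$$P_i(x,a)=\frac{\lambda_i}2\big(e^{-x_i}-e^{-a_i}\big)^2+L\sum_{j\ge1}(a_i-j\delta)^+\,\phi(j\delta-x_i).$$
The sum has boundedly many nonzero terms. We have $P\ge0$, $P(a,a)=0$ and $\partial P_i/\partial x_i\le\lambda_i$. Furthermore,
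$$P(x,a)=0\ \Longrightarrow\ x\ge a-\delta\mathbf 1\ \text{ and }\ x_i=a_i\text{ whenever }\lambda_i=1. \tag{6}$$
Take $L>0$ large enough that $F_i\ge0$ when $x_i=0$. This is possible because the term $j=1$ is then at least $L\phi(\delta)/2$.

Expanding the square shows that $F$ is affine in the finite vector $\iota(a,b)$ with entries
$$b_i-(Aa)_i+\tfrac{\lambda_i}2e^{-2a_i},\qquad-e^{-a_i},\qquad(a_i-j\delta)^+.$$
Their coefficients in $F_i$ are $1$, $\lambda_ie^{-x_i}$ and $L\phi(j\delta-x_i)$, which are smooth and nonnegative. Let $U$ be the convex hull of $\iota(J)$, and let $f(x,u)$ be this affine expression.

Then $f$ is a smooth, control-affine CSM network on $G$, and $f(x,U)$ is the convex hull of $\{F(x,a,b):(a,b)\in J\}$. The curve $\gamma$ is a trajectory, so $K(X)\neq\emptyset$.

**Lemma 5.** Let $x$ be a descending arc of this network, and put $\hat x=\ell(x-x^\circ)$. Then the arc is closed. For almost every $t$, there are finitely many pairs $(\zeta,\zeta')\in\hat J$, and a convex combination $\bar\zeta'$ of their second components, with the following properties.

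- (a) If the row $\ell_i$ is the coordinate of a transient node, then $\hat x_i(t)=\zeta_i$ for each pair.
- (b) If $\ell_i$ is such a coordinate, or is one of the vectors $w^S$, then $\dot{\hat x}_i(t)=\bar\zeta'_i$.
- (c) If the arc lies in $X_\delta$, then $\|\hat x(t)-\zeta\|\le C\delta$ for each pair, and $\|\dot{\hat x}(t)-\bar\zeta'\|\le C\delta$. The constant $C$ does not depend on $\delta$ or $L$.

*Proof.* Almost everywhere, $\dot x$ is a convex combination, with positive weights, of vectors $F(x,a,b)$. We have $w\cdot F=w\cdot P\ge0$, so $w\cdot x$ is nondecreasing. Since the arc is descending and $w\gg0$, it is closed and $w\cdot x$ is constant. Thus, for almost every $t$, each pair used has $P(x(t),a)=0$.

Put $\zeta=\ell(a-x^\circ)$ and $\zeta'=\ell b$. Then (6) gives (a). The transient rows of $A$ involve only transient columns, and $(w^S)^\top A=0$. This gives (b).

If $x\in X_\delta$, then $w\cdot(x-a)\le\delta$. The vector $x-a+\delta\mathbf 1$ is nonnegative by (6), and its product with $w$ is at most $(n+1)\delta$. Hence
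$$\|x-a\|\le\Big(n+\frac{n+1}{\min_iw_i}\Big)\delta,$$
and (c) follows. ∎

## Appendix B. Proofs

**Proof of Lemma 1:** If $x_0$ is feasible, its trajectory satisfies $x(T)\le x(s)$ for some $s<T$, which gives a descending arc in $X$. Conversely, the initial point of a descending arc in $X$ is feasible. If the input of that arc is repeated, monotonicity keeps each later period below the first. So (i) and (ii) are equivalent, and they imply (iii).

Assume (iii). After discarding an initial interval, the input is periodic and keeps some $x_0$ in $X$. Let $\Pi$ be its period map, and put $q_N=\inf_{j\ge N}\Pi^j(x_0)$ componentwise. Monotonicity gives $\Pi(q_N)\le q_{N+1}$, and the trajectory from $q_N$ stays in $X$. The bounded nondecreasing sequence $q_N$ converges to some $q$. By continuity, $\Pi(q)\le q$ and the trajectory from $q$ stays in $X$. This is (ii). ∎

**Proof of Proposition 2:** In the first two cases we use the objects of Lemma 3 and find an arc in $\Omega_{3\varepsilon}$. This suffices, since $\varepsilon$ is arbitrary.

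*Case 1: $\tau=0$.* Let $m(t)$ be the vector of the masses $m_S(t)$ of the neutral traps. Choose $s_1,\dots,s_N>0$ such that the vectors $m(s_j)-m(0)$ form a basis of the span of $\{m(t)-m(0):t>0\}$. We allow $N=0$. Write
$$m(t_l)-m(0)=-\sum_jc_{l,j}\,\big(m(s_j)-m(0)\big).$$
By recurrence, $c_{l,j}\to0$ as $l\to\infty$. Let $\theta_l$ be the sum over $j$ of $c_{l,j}$ times the indicator function of $[0,s_j]$. Then $\theta_l\to0$ uniformly and in $L^1$. For large $l$,
$$\int_0^{t_l}(1+\theta_l)\,\dot m=0.$$
Consider (5) on $[0,t_l]$ with $\theta=\theta_l$. For large $l$, Lemma 4 gives a descending solution in every neutral trap.

In a dissipative trap, start from $y_S(0)=p_S(0)+\frac\varepsilon n\mathbf 1$. By Lemma 2(i), this solution stays within $M\int|\theta_l|$ of the one with $\theta=0$. Dissipativity and recurrence then give $\|y_S(t_l)-p_S(0)\|\to0$. Thus $y_S(t_l)\le y_S(0)$ for large $l$.

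The traps are decoupled and use the same $\theta_l$. After the time change, these solutions together form a descending arc. For large $l$ it stays within $2\varepsilon$ of $p$, and so lies in $\Omega_{3\varepsilon}$.

Finally, $y(0)\gg\bar x(0)\in\Omega$. This is immediate in dissipative traps. In neutral traps it follows from $p_S\ge\bar x_S+r\mathbf 1$ and $\|y_S(0)-p_S(0)\|\le r/2$.

*Case 2: $\tau=k=1$.* Let $z=p_{\mathcal T}$, a scalar function, and let $S$ be the trap. We first find times $s$ and $s_l\to\infty$ such that
$$z(s_l)=z(s),\qquad p(s_l)\to p(s).$$
If $z$ is constant, take $s=0$ and $s_l=t_l$. Otherwise the range of $z$ is uncountable, whereas its local extreme values form a countable set. Choose $s$ at which $z$ has no local extremum. Every neighbourhood of $s$ contains times with $z<z(s)$ and times with $z>z(s)$. Recurrence and the intermediate value theorem give, for large $l$, times $s_l$ with $z(s_l)=z(s)$ and $s_l-t_l\to s$. Then $p(s_l)\to p(s)$.

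We take $\theta=0$ and $y_{\mathcal T}=z$. The transient level then closes exactly between any two of these times.

If $S$ is dissipative, start from $y_S(s)=p_S(s)+\frac\varepsilon n\mathbf 1$. Then $y_S(s_l)\to p_S(s)$, so $y$ is descending on $[s,s_l]$ for large $l$.

If $S$ is neutral, fix $l$ such that $s_l\ge s+1$ and $\|p(s_{l'})-p(s)\|\le\eta/2$ for all $l'\ge l$. If $m_S(s_l)\le m_S(s)$, apply Lemma 4 on $[s,s_l]$. Otherwise $m_S(s_{l'})<m_S(s_l)$ for all large $l'$, because $m_S(s_{l'})\to m_S(s)$. Apply Lemma 4 on $[s_l,s_{l'}]$ for such an $l'$ with $s_{l'}\ge s_l+1$.

In every case the arc stays within $\varepsilon$ of $p$.

*Case 3: $n\le3$.* We use the following result of Bochi and Morris (2026, Theorem 2.4 and Corollary 2.5).

> Let $Z$ be a compact space homeomorphic to a subset of the two-sphere. Let $\mathfrak X$ be a nonempty family of continuous curves $[0,\infty)\to Z$ that is compact for locally uniform convergence and invariant under forward shifts. Suppose that, whenever two members agree at some time, the curve following the first until that time and the second afterwards is also a member. Then $\mathfrak X$ contains a periodic, possibly constant, curve.

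The given trajectory eventually stays in $\Omega_\varepsilon$. If $\Omega$ contains points $a\ll b$, a late passage near $b$ followed by a passage near $a$ is a descending arc.

Otherwise, projection along $\mathbf 1$ is injective on $\Omega$, so $\Omega$ is homeomorphic to a compact planar set. By Appendix A.1, the trajectories $[0,\infty)\to\Omega$ satisfy the hypotheses of the quoted result. A periodic one is a descending arc. ∎

**Proof of Proposition 3:** We use the network of Appendix A.3. By Lemma 1, it suffices to exclude descending arcs. If $\tau k\ge2$, then either $\tau\ge2$, or $\tau=1$ and $k\ge2$.

*Proof of (i) when $\tau\ge2$.* Number the nodes so that 1 and 2 are transient, and take $\ell x=(x_1,x_2,x_3)$. The independence condition holds because $w_4>0$.

Denjoy (1932) constructed an orientation-preserving circle homeomorphism $g$ with no periodic point and with an invariant Cantor set $\mathcal C$. Cut the circle at a point $o\notin\mathcal C$ and identify the rest with $(1,2)$. The point $g^{-1}(o)$ splits $\mathcal C$ into two compact sets $\mathcal C_0$ and $\mathcal C_1$, on each of which $g$ is increasing. Put $\chi(c)=j$ for $c\in\mathcal C_j$.

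Let $\hat{\mathcal C}$ be $\mathcal C\times[0,1]$ with $(c,1)$ identified with $(g(c),0)$. Define
$$\Theta(c,s)=\big(R\cos2\pi s,\ R\sin2\pi s,\ \chi(c)\sin^2\pi s\big),\qquad R=c\cos^2\tfrac{\pi s}2+g(c)\sin^2\tfrac{\pi s}2.$$
Both $\Theta$ and $\partial_s\Theta$ are continuous on $\hat{\mathcal C}$.

The first two coordinates determine $R$ and $s$ modulo one. At $s=0$ we have $R=c$. For $0<s<1$, the third coordinate determines $\chi(c)$, and $R$ is strictly increasing in $c$ on each $\mathcal C_j$. Hence $\Theta$ is a homeomorphism onto its image $\Lambda$.

The first two coordinates alone are injective on each $\mathcal C_j\times(0,1)$. They are also injective on each set
$$\big(\mathcal C_j\times[0,\tfrac12)\big)\cup\big(\mathcal C_{j'}\times(\tfrac12,1]\big).$$
Every point of $\hat{\mathcal C}$ has a neighbourhood of one of these forms. By compactness, there is $\delta_0>0$ such that distinct points of $\Lambda$ with the same first two coordinates are more than $\delta_0$ apart.

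Fix $c_0\in\mathcal C$ and let $\xi(t)=\Theta(g^{\lfloor t\rfloor}(c_0),t-\lfloor t\rfloor)$. Every $(\zeta,\zeta')\in\hat J$ satisfies
$$\zeta\in\Lambda,\qquad\zeta_1\zeta_2'-\zeta_2\zeta_1'\ge2\pi. \tag{7}$$
Choose $\delta$ with $2C\delta\le\delta_0$, and suppose that $X_\delta$ contains a descending arc.

By Lemma 5, for almost every $t$ there is $\zeta(t)\in\Lambda$ within $C\delta$ of $\hat x(t)$ and with the same first two coordinates. By compactness this holds for every $t$. The point $\zeta(t)$ is unique by the choice of $\delta$, so it depends continuously on $t$. The arc is closed, hence $\zeta$ is a loop in $\Lambda$. By Lemma 5(a),(b) and (7), its planar projection winds $N\ge1$ times around the origin.

Lift this loop through the covering map
$$\mathcal C\times\mathbb R\to\Lambda,\qquad(c,t)\mapsto\Theta(g^{\lfloor t\rfloor}(c),t-\lfloor t\rfloor).$$
The first component of the lift is constant, since $\mathcal C$ is totally disconnected. The second increases by $N$. Thus $g^N$ has a fixed point, a contradiction.

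*Proof of (i) when $\tau=1$ and $k\ge2$.* Let node 1 be transient and let $S$ be a trap. The functionals $x_1$, $w^S\cdot x$ and $w\cdot x$ are independent, as one sees by evaluating them at node 1, at a node of $S$, and at a node of another trap. Take $\ell_1x=x_1$ and $\ell_3=w^S$. Since $n\ge4$, we can choose $\ell_2$ to complete the independence condition. Denote the three coordinates by $(z,h,v)$.

Fix an irrational $\alpha\in(0,1)$. Let $\beta\ge0$ be continuous, supported in $[-\frac12,\frac12]$, and of integral one. Put
$$I_-=[-1,-\tfrac45],\qquad I_0=[\tfrac45,1],\qquad I_1=[2,3].$$
Let $\psi$ be continuous and equal to $0$, $\alpha$ and $\alpha-1$ on the closed $\frac14$-neighbourhoods of $I_-$, $I_0$ and $I_1$, respectively.

For $t\in[2\pi j,2\pi(j+1))$, set $\chi(t)=\lfloor(j+1)\alpha\rfloor-\lfloor j\alpha\rfloor\in\{0,1\}$. Define the curve $\xi$ by
$$z=\cos t,\qquad h=\sin t+2\chi(t)\big((\sin t)^+\big)^2,\qquad\dot v=-\psi(h)\beta(z)\dot z,\quad v(0)=0.$$
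During one turn, $v$ changes by $\alpha-\chi$. Hence $v(2\pi j)=j\alpha-\lfloor j\alpha\rfloor$, and $\xi$ is a bounded $C^1$ curve with bounded derivative. Direct computation shows that every $(\zeta,\zeta')\in\hat J$ satisfies:

- $\zeta_1^2+\zeta_2^2\ge1$, $\ |\zeta_1'|\le1$, and $\zeta_1\zeta_2'-\zeta_2\zeta_1'\ge1$;
- $\zeta_3'=-\psi(\zeta_2)\beta(\zeta_1)\zeta_1'$;
- if $|\zeta_1|\le\frac12$, then $\zeta_2\in I_-\cup I_0\cup I_1$, and if also $\zeta_2>0$, then $\zeta_1'\le-\frac45$.

Take $\delta$ small, in particular with $C\delta\le\frac14$, and suppose that $X_\delta$ contains a descending arc. It is closed, so extend it periodically. From now on $(z,h,v)$ denotes its coordinates $\hat x$.

By Lemma 5(c), the curve $(z,h)$ avoids the origin and satisfies $z\dot h-h\dot z\ge1-O(\delta)>0$. It therefore winds around the origin at least once per period.

When $|z|\le\frac12$, the value $h$ lies within $\frac14$ of one of the three intervals. Each pair in Lemma 5 then has $\zeta_1=z$, has $\psi(\zeta_2)=\psi(h)$, and has $\zeta_2$ of the same sign as $h$. Lemma 5(b) gives the exact relation
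$$\dot v=-\psi(h)\beta(z)\dot z\quad\text{almost everywhere}.$$
It also gives $|\dot z|\le1$, and $\dot z\le-\frac45$ almost everywhere on the open set
$$W=\{t:\ |z(t)|<\tfrac12,\ h(t)>0\}.$$
The set $W$ is nonempty because of the winding. On each of its components, $h$ stays away from zero, $\psi(h)$ is constant, and $z$ runs from $\frac12$ to $-\frac12$. Each component thus lasts at least one time unit and changes $v$ by $\alpha$ or $\alpha-1$. Outside $W$, we have $\dot v=0$ almost everywhere.

The change in $v$ over one period is therefore $N\alpha-N'$, with integers $N\ge1$ and $N'\ge0$. This is nonzero, which contradicts the closedness of the arc.

*Proof of (ii).* Use the Denjoy curve, with nodes 1, 2 and 3 all transient. By Lemma 5(a), every descending arc in $\mathbb R^n_{\ge0}$ has $\hat x(t)\in\Lambda$ for all $t$. The winding argument applies directly to $\zeta=\hat x$, so there is no descending arc at all. A bounded trajectory under an eventually periodic input would lie in some box $[0,R]^n$, contradicting Lemma 1.

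*Proof of (iii).* Repeat the construction with the Denjoy curve and $\ell x=(x_1,x_2,x_3)$, but take $\lambda_j=1$ for all $j$ and $w=\mathbf 1$. Now $w^\top A=-w^\top$. For $x\in X$,
$$w\cdot F=w\cdot(a-x)+w\cdot P\ge w\cdot P\ge0.$$
As in Lemma 5, a descending arc in $X$ is closed and, for almost every $t$, uses only pairs with $P=0$. By (6), these pairs have $a=x(t)$. So $\hat x$ is a loop in $\Lambda$ with positive winding number by (7), which is again impossible. ∎

**Proof of Theorem 1:** Assume (i), and let $x_0\in K(X)$. Take a trajectory $x$ from $x_0$ that stays in $X$, with $\omega$-limit set $\Omega\subseteq X$. Proposition 2 gives a descending arc in $\Omega_{\varepsilon/3}\subseteq X_{\varepsilon/3}$. Let $q$ be its initial point. Repeating the input of the arc keeps $q$ in $X_{\varepsilon/3}$.

Choose $t_1$ with $\|x(t_1)-q\|\le2\varepsilon/3$. Apply the original input until $t_1$ and the periodic input afterwards. By Lemma 2(i), the resulting trajectory stays in $X_\varepsilon$. By monotonicity, so do the solutions for all other disturbances. This proves (ii).

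Lemma 1 shows that (ii) implies (iii). Proposition 3(i) shows that (iii) fails whenever (i) fails. ∎

**Proof of Corollary 4:**

*Proof of (i).* For each open ball $B$ with rational centre and radius, put
$$c_B=\inf\{c>0:\ K(X_c)\cap B\ne\emptyset\}.$$
Let $c>0$ differ from all these numbers, and let $x_0$ be an interior point of $K(X_c)$. Some such ball $B$ lies in $K(X_c)\cap\{y:y\gg x_0\}$. Then $c_B<c$, so $B$ meets $K(X_{c'})$ for some $c'<c$. Since this set is lower-closed, $x_0\in K(X_{c'})$. Apply Theorem 1(ii) to $X_{c'}$ with $\varepsilon=c-c'$.

*Proof of (ii).* Apply Proposition 2 to a trajectory $x$ from $x_0$ that stays in $X$. The initial point $q$ of the resulting arc is feasible for $X_\varepsilon$, and $q\gg a$ for some $\omega$-limit point $a$ of $x$. Hence $x(t)\le q$ for some $t$. The solutions for the other disturbances lie below $x$. ∎
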